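# MARGINAL VALUES IN BI-CONVEX MODELS WITH INTERIOR POINTS

Claude

*Autonomous unpublished manuscript*

*Summary.* We ask whether interior points of the feasible set can replace Slater's condition in the sensitivity analysis of bi-convex models. A bi-convex model in $n$ variables is stable, at the Hölder rate $1/n$, at almost every input whose feasible set has interior points. If $n\le 2$ and the objective function does not depend on the input, then the optimal value is differentiable at almost every such input at which the optimal set is nonempty and bounded. This fails for every $n\ge 3$, even for a model with one input, one smooth constraint and a fixed linear objective function that is stable at every input.

*Keywords:* Bi-convex model, region of stability, marginal value, interior point, differentiability almost everywhere.

## 1. INTRODUCTION

We study the model

$$(P,\theta)\qquad \operatorname*{Min}_{(x)} f^0(x,\theta)\quad\text{s.t.}\quad f^i(x,\theta)\le 0,\quad i\in\mathscr P=\{1,\dots,m\},\quad \theta\in I .$$

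Here $I\subset R^p$ is convex, and every $f^i:R^n\times R^p\to R$ is continuous and *bi-convex*, that is, convex in $x$ and in $\theta$ separately. Except in the constructions of particular models, we take $I=R^p$.

Our notation is that of Huang and Zlobec [7]. The feasible set, the optimal set and the optimal value are $F(\theta)$, $\tilde F(\theta)$ and $\tilde f(\theta)$. The objective function is *realistic* at $\theta^*$ if $\tilde F(\theta^*)$ is nonempty and bounded. The constraints that vanish on all of $F(\theta)$ are indexed by $\mathscr P^=(\theta)$, and their common zero set is $F^=(\theta)$. A set $S\ni\theta^*$ is a *region of stability* at $\theta^*$ if $F$ is lower semicontinuous at $\theta^*$ relative to $S$. The model is *stable* at $\theta^*$ if a neighbourhood of $\theta^*$ is such a region.

Huang and Zlobec observe that interior points of the feasible set are often present when Slater's condition fails, notably in lexicographic optimization. They use such points to obtain a region of stability [7, Theorem 2.4]. For bi-convex models they also state a marginal value formula [7, Theorem 6.1]. That formula is confined to perturbations with $F(\theta)\subset F^=(\theta^*)$. We consider arbitrary perturbations.

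1.1. **Definition.** *An input $\theta$ is solid if $F(\theta)$ has interior points. The model has a marginal value at $\theta^*$ if $\tilde f$ is differentiable at $\theta^*$. Equivalently, there is a vector $a$ such that*

$$\frac{\tilde f(\theta^k)-\tilde f(\theta^*)}{\|\theta^k-\theta^*\|}\to a^Tl\quad\text{whenever}\quad \theta^k\to\theta^*,\quad \frac{\theta^k-\theta^*}{\|\theta^k-\theta^*\|}\to l .$$

Under Slater's condition, the optimal value for a realistic objective function is locally Lipschitz, so a marginal value exists almost everywhere. This suggests the following question.

> Does a bi-convex model have a marginal value at almost every solid input?

The answer depends on the number of decision variables. For realistic objective functions independent of the input, it is yes when $n\le2$ and no when $n\ge3$. The numbers of inputs and constraints play no role. For objective functions that depend on the input, we settle every case except $n=2$.

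The available results on derivatives of $\tilde f$ generally use a constraint qualification [3], special regions of stability [7, 11], or semialgebraic data [5]. The closest result we know that uses none of these is Crouzeix's theorem: a real quasiconvex function $q$ on $R^p$ is differentiable almost everywhere [4]. It corresponds to the half-lines $F(\theta)=[q(\theta),\infty)$, and so to $n=1$. We know of no earlier result of this type for $n\ge2$, where $\tilde f$ need not be quasiconvex.

Section 2 establishes stability at almost every solid input. Section 3 gives an estimate of oscillations. In Section 4 we deduce from it a Hölder rate for every $n$, and the marginal value for $n\le2$. Sections 5 and 6 show that for $n\ge3$ every Hölder function of order $0.999$ on an interval is the optimal value of a stable bi-convex model with only solid inputs. Section 7 compares the dimensions.

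We use the following standard facts. "Almost every" refers to Lebesgue measure.

* A bi-convex function is locally Lipschitz. This follows from [9, Theorem 10.6].
* *Vitali's theorem:* if every point of a set $E$ is the centre of arbitrarily small cubes from a family of closed cubes, then a countable disjoint subfamily covers almost all of $E$.
* *Stepanov's theorem:* a function $v$ on an open set is differentiable at almost every $\theta^*$ at which $v(\theta)-v(\theta^*)=O(\|\theta-\theta^*\|)$.
* *Banach's formula:* if $\mu$ is $L$-Lipschitz on the unit circle, then $\int\operatorname{card}\mu^{-1}(\lambda)\,d\lambda\le2\pi L$.

For the last three, see [6].

## 2. STABILITY AT SOLID INPUTS

For $x\in R^n$ put

$$G(x)=\{\theta: x\in F(\theta)\}.$$

The graph of $F$ is closed, and all the sets $F(\theta)$ and $G(x)$ are convex. The proofs in Sections 2–4 use nothing else about the constraints.

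Call a solid input *regular* if it lies on the boundary of no $G(x)$ with rational $x$. The boundary of a convex set has measure zero, so almost every solid input is regular.

2.1. **Theorem.** *Consider a bi-convex model at a solid input $\theta^*$.*

(i) *If finitely many rays issuing from $\theta^*$ are regions of stability at $\theta^*$, then so is their convex hull. In particular, the stable directions form a convex cone.*

(ii) *If $\theta^*$ is regular, then the model is stable at $\theta^*$, and some ball is contained in $F(\theta)$ for all $\theta$ near $\theta^*$.*

Proof. (i) Let $x$ be interior to $F(\theta^*)$, and hence to a simplex with vertices in $F(\theta^*)$. Along each ray these vertices are approximated by feasible points, so $G(x)$ contains an initial segment of the ray. Being convex, $G(x)$ contains all points near $\theta^*$ of the cone generated by the rays. Such points $x$ are dense in $F(\theta^*)$, which gives lower semicontinuity.

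(ii) If $x\in F(\theta^*)$ is rational, then $\theta^*\in\operatorname{int}G(x)$, so $x$ stays feasible near $\theta^*$. These points are dense in $F(\theta^*)$, and $n+1$ of them span a simplex with interior. ■

Let $\theta^*$ be regular, and let $B_R$ be the closed ball of radius $R$ about the origin. After translating and scaling $x$, we find an open cube $U\ni\theta^*$ of side at most 1 such that, for every $R\ge1$,

$$B_1\subset K(\theta):=F(\theta)\cap B_R,\qquad\theta\in U. \tag{2.1}$$

2.2. **Lemma.** *Let $\theta^*$ be regular and let $f^0$ be realistic at $\theta^*$. If $R$ is large enough, then for all $\theta$ near $\theta^*$*

$$\tilde f(\theta)=\min\{f^0(x,\theta):x\in K(\theta)\}. \tag{2.2}$$

Proof. Take $R$ with $\tilde F(\theta^*)\subset\operatorname{int}B_R$. Let $\theta^k\to\theta^*$, and let $x^k$ minimize $f^0(\cdot,\theta^k)$ on $K(\theta^k)$. By stability, every point of $\tilde F(\theta^*)$ is a limit of points of $K(\theta^k)$. Hence every cluster point of $(x^k)$ lies in $\tilde F(\theta^*)$. Thus $x^k\in\operatorname{int}B_R$ for large $k$, and by convexity $x^k$ is optimal on $F(\theta^k)$. ■

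The first example below shows that $\tilde f$ can be far from Lipschitz even when all inputs are solid. The second shows that solidity is needed for differentiability when $n=2$. In both, $I=(0,1)$ and $t_+=\max\{t,0\}$.

2.3. Example. Let $g$ be nondecreasing and left-continuous on $[0,1]$. The bi-convex constraint

$$\int_0^1(\theta-s)_+\,(g(s)-x)_+\,ds\le0$$

gives $F(\theta)=[g(\theta),\infty)$. For $f^0=x$ we obtain $\tilde f=g$, which may have a dense set of jumps. ■

2.4. Example. Let $g$ be continuous on $[0,1]$. Let $A_s$ and $A'_s$ be the convex hulls of its graph over $[s,1]$ and over $[0,s]$, respectively. The bi-convex constraint

$$\int_0^1\big[(\theta-s)_+\operatorname{dist}(x,A_s)+(s-\theta)_+\operatorname{dist}(x,A'_s)\big]\,ds\le0$$

gives $F(\theta)=A_\theta\cap A'_\theta=\{(\theta,g(\theta))\}$. For $f^0=x_2$ we obtain $\tilde f=g$, which may be nowhere differentiable. ■

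## 3. AN ESTIMATE OF OSCILLATIONS

We control the oscillation of a function by counting the components of its level sets in affine sections. This method is due to Kronrod [8] and Vitushkin [10]. We prove the version that we need, which allows discontinuous functions.

Let $U\subset R^p$ be an open cube of side at most 1. Write $Q(\theta,r)$ for the closed cube with centre $\theta$ and side $2r$. A finite family of pairs $(\theta^j,r_j)$ is *admissible* if the cubes $Q(\theta^j,2r_j)$ are pairwise disjoint and lie in $U$. A *box* is a product of compact intervals, some of which may be points. Its relative boundary is denoted by $\partial$. We put $\operatorname{osc}(v,W)=\sup_Wv-\inf_Wv$.

3.1. **Lemma.** *Let $v:U\to R$ be bounded and lower semicontinuous, and suppose that the following hold.*

(a) *For every convex $W\subset U$, the set $\{\theta\in W:v(\theta)<\lambda\}$ has at most $N_W(\lambda)$ connected components, where $N_W$ is measurable and $\int_{\inf v}^{\sup v}N_W(\lambda)\,d\lambda\le C_0$.*

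(b) *$\sup_Wv=\sup_{\partial W}v$ for every box $W\subset U$ of dimension at least 2.*

*Then every admissible family satisfies*

$$\sum_jr_j^{\,p-1}\operatorname{osc}\big(v,Q(\theta^j,r_j)\big)\le2\cdot3^pC_0 .$$

Proof. For a box $W$ define

$$\delta(W)=\begin{cases}\operatorname{osc}(v,W)&\text{if }\dim W=1,\\ \min_{\partial W}v-\min_Wv&\text{if }\dim W\ge2.\end{cases}$$

For every $p$-dimensional box $P\subset U$ we have

$$\operatorname{osc}(v,P)\le\sum\{\delta(W):W\text{ a face of }P,\ \dim W\ge1\}. \tag{3.1}$$

Indeed, by (b), the supremum over $P$ equals the supremum over the union of the edges. Passing from the union of the $k$-dimensional faces to the union of the $(k-1)$-dimensional ones, $k\ge2$, raises the minimum by at most $\sum_{\dim W=k}\delta(W)$. Finally, the union of the edges is connected, so the oscillation on it is at most the sum of the oscillations on the edges.

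Next, let $W_j\subset U$ be disjoint $k$-dimensional boxes lying in one $k$-dimensional affine subspace $E$, where $k\ge1$. We claim that

$$\sum_j\delta(W_j)\le2C_0. \tag{3.2}$$

Put $A_\lambda=\{\theta\in E\cap U:v(\theta)<\lambda\}$. If $k\ge2$ and $\min_{W_j}v<\lambda<\min_{\partial W_j}v$, then $W_j$ contains a component of $A_\lambda$. If $k=1$ and $\inf_{W_j}v<\lambda<\sup_{W_j}v$, then $W_j$ contains an endpoint of a component of $A_\lambda$. In either case, a given $\lambda$ qualifies for at most $2N_{E\cap U}(\lambda)$ indices $j$. Integration in $\lambda$ proves (3.2).

Now take an admissible family. For $\sigma=(\sigma_i^\pm)\in[1,2]^{2p}$ put

$$P_j(\sigma)=\prod_{i=1}^p\,[\theta^j_i-r_j\sigma_i^-,\ \theta^j_i+r_j\sigma_i^+].$$

This box lies between $Q(\theta^j,r_j)$ and $Q(\theta^j,2r_j)$. Fix a type of face by choosing $k\ge1$ free coordinates and an endpoint for each other coordinate. Let $W_j(\sigma)$ be the face of $P_j(\sigma)$ of this type. The function $\delta(W_j(\sigma))$ is Borel, being a difference of two lower semicontinuous functions of $\sigma$.

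Write $\sigma=(\sigma',\sigma'')$, where $\sigma''$ consists of the $p-k$ parameters that determine the fixed coordinates $y\in R^{p-k}$ of the face. Hold $\sigma'$ fixed. In the $j$-th term change variables from $\sigma''$ to $y$, so that $dy=r_j^{\,p-k}d\sigma''$. The faces belonging to the same $y$ are disjoint and lie in one affine subspace. Also, $y$ ranges within a set of measure at most 1. Therefore (3.2) gives

$$\sum_jr_j^{\,p-k}\int\delta(W_j(\sigma))\,d\sigma''\le2C_0 .$$

For $k=p$ this is (3.2) itself. Integrate in $\sigma'$, use $r_j^{\,p-1}\le r_j^{\,p-k}$, and sum over the fewer than $3^p$ types. By (3.1) the lemma follows. ■

3.2. **Lemma.** *Let $\phi\ge0$ satisfy $\sum_jr_j^{\,p-1}\phi(\theta^j,r_j)\le C$ for all admissible families. Then $\phi(\theta,r)=O(r)$ as $r\to0$, for almost every $\theta\in U$.*

Proof. Let $E$ be the set where the conclusion fails, and let $M>0$. Apply Vitali's theorem to the cubes $Q(\theta,2r)\subset U$ with $\theta\in E$ and $\phi(\theta,r)>Mr$. The outer measure of $E$ is then at most $4^p\sum_jr_j^{\,p}\le4^pC/M$. Let $M\to\infty$. ■

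## 4. HÖLDER STABILITY AND THE MARGINAL VALUE

The first application holds in every dimension.

4.1. **Theorem.** *Consider a bi-convex model in $n$ variables. At almost every solid input $\theta^*$ the following hold.*

(i) *For every bounded $X\subset R^n$ there is $C$ such that, for all $\theta$ near $\theta^*$,*

$$\begin{aligned}\operatorname{dist}(x,F(\theta))&\le C\|\theta-\theta^*\|^{1/n},&&x\in F(\theta^*)\cap X,\\ \operatorname{dist}(x,F(\theta^*))&\le C\|\theta-\theta^*\|^{1/n},&&x\in F(\theta)\cap X.\end{aligned}$$

(ii) *For every bi-convex objective function that is realistic at $\theta^*$,*

$$\tilde f(\theta)-\tilde f(\theta^*)=O(\|\theta-\theta^*\|^{1/n}).$$

Proof. Countably many cubes $U$ with the property (2.1) cover the regular inputs. Fix one of them and an integer $R$, and let $d_H$ denote the Hausdorff distance.

Suppose that $d_H(K(\theta),K(\eta))=\varepsilon>0$, and that $x\in K(\theta)$, say, is at distance $\varepsilon$ from $K(\eta)$. With $t=\varepsilon/(4R)$, the ball $(1-t)x+tB_1$ lies in $K(\theta)$ and within $\varepsilon/2$ of $x$. Hence the symmetric difference satisfies

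$$\operatorname{vol}\big(K(\theta)\,\triangle\,K(\eta)\big)\ge c\,d_H(K(\theta),K(\eta))^n, \tag{4.1}$$

where $c>0$ depends only on $n$ and $R$.

For $x\in B_R$, let $v_x$ be $0$ on $G(x)$ and $1$ elsewhere. Since $G(x)$ is closed and convex, Lemma 3.1 applies to $v_x$ with $C_0=1$. Take an admissible family and any points $\eta^j\in Q(\theta^j,r_j)$. If $x\in K(\theta^j)\triangle K(\eta^j)$, then $v_x$ has oscillation 1 on $Q(\theta^j,r_j)$. Integrating the estimate of Lemma 3.1 over $x\in B_R$ and using (4.1), we get

$$c\sum_jr_j^{\,p-1}\,d_H(K(\theta^j),K(\eta^j))^n\le2\cdot3^p\operatorname{vol}B_R .$$

Apply Lemma 3.2 to $\phi(\theta,r)=\sup\{d_H(K(\theta),K(\eta))^n:\eta\in Q(\theta,r)\}$. For almost every $\theta^*\in U$ it yields

$$d_H(K(\theta),K(\theta^*))=O(\|\theta-\theta^*\|^{1/n}).$$

Discarding a null set for each $U$ and $R$ proves (i). Part (ii) follows from (2.2), because $f^0$ is locally Lipschitz. ■

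For $n=2$ this gives only the rate $1/2$. The optimal value for a fixed objective function behaves better. The reason is that the directions in the plane form a curve.

4.2. **Theorem.** *Consider a bi-convex model with any numbers of inputs and constraints. Suppose that either $n=1$, or $n=2$ and $f^0$ does not depend on $\theta$. Then the model has a marginal value at almost every solid input at which $f^0$ is realistic.*

Proof. For $n=1$, combine Theorem 4.1(ii) with Stepanov's theorem.

Let $n=2$. By Lemma 2.2 and a countable covering, it suffices to work in a cube $U$ on which (2.1) and (2.2) hold. There $v=\tilde f$ is bounded and lower semicontinuous. Let $L$ be a Lipschitz constant of $f^0$ on $B_R$. We verify the two conditions of Lemma 3.1.

*Condition* (a). For $u$ on the unit circle define

$$\rho(u,\theta)=\max\{t:tu\in K(\theta)\},\qquad \psi(u,\theta)=\min\{f^0(tu):0\le t\le\rho(u,\theta)\}.$$

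Then $v(\theta)=\min_u\psi(u,\theta)$. The function $1/\rho(\cdot,\theta)$ is the gauge of $K(\theta)$, and it is 1-Lipschitz by (2.1). So $\rho(\cdot,\theta)$ is $R^2$-Lipschitz, and $\psi(\cdot,\theta)$ is Lipschitz with the constant $L_1=2LR^2$.

For each $u$ and $\lambda$, the set $\{\theta\in U:\psi(u,\theta)<\lambda\}$ is convex. To see this, let $tu\in K(\theta)$ and $t'u\in K(\theta')$ have objective values below $\lambda$, with $0\le t\le t'$. Then $tu$ lies in both $K(\theta)$ and $K(\theta')$. It is therefore feasible along the whole segment $[\theta,\theta']$.

Let $W\subset U$ be nonempty and convex, and put

$$\mu(u)=\inf_{\theta\in W}\psi(u,\theta),\qquad A_\lambda=\{\theta\in W:v(\theta)<\lambda\}.$$

The function $\mu$ is $L_1$-Lipschitz. If $\mu(u)<\lambda$, then $\{\theta\in W:\psi(u,\theta)<\lambda\}$ is nonempty and convex, so it lies in a single component $C(u)$ of $A_\lambda$. Since $\psi$ is continuous in $u$, the assignment $u\mapsto C(u)$ is locally constant. Every component of $A_\lambda$ arises in this way.

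Thus $A_\lambda$ has no more components than $\{u:\mu(u)<\lambda\}$. That subset of the circle has at most $1+\operatorname{card}\mu^{-1}(\lambda)$ components. By Banach's formula, (a) holds with $C_0=2LR+2\pi L_1$.

*Condition* (b). Suppose that $W$ is a box of dimension at least 2, and that some $\theta^0\in W$ satisfies $v(\theta^0)>\lambda:=\sup_{\partial W}v$. The compact convex set

$$\Lambda=\{x\in B_R:f^0(x)\le\lambda\}$$

meets $K(\theta)$ for each $\theta\in\partial W$, but misses $K(\theta^0)$. In particular $0\notin\Lambda$, and after a rotation we may assume $x_1>0$ on $\Lambda$.

Let $e$ range over the unit vectors parallel to $W$, which form a connected sphere. Let $\theta(e)$ be the point where the ray from $\theta^0$ in the direction $e$ meets $\partial W$. Then

$$J(e)=\{x_2/x_1:x\in\Lambda\cap K(\theta(e))\}$$

is a nonempty compact interval. The set $\Sigma=\{e:\min J(e)\le\max J(-e)\}$ is closed, because $K$ has a closed graph. The sets $\Sigma$ and $-\Sigma$ cover the sphere, so they have a common point $e$. For this $e$, the intervals $J(e)$ and $J(-e)$ meet.

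Hence one ray from the origin contains a point of $\Lambda\cap K(\theta(e))$ and a point of $\Lambda\cap K(\theta(-e))$. The one nearer to the origin belongs to both $K(\theta(e))$ and $K(\theta(-e))$, and therefore to $K(\theta^0)$. This contradicts $\Lambda\cap K(\theta^0)=\emptyset$.

Lemmas 3.1 and 3.2 now give $\operatorname{osc}(v,Q(\theta,r))=O(r)$ at almost every $\theta\in U$. Stepanov's theorem completes the proof. ■

## 5. SEPARATED CURVES

The negative answer rests on a curve whose past and future are separated, at every moment, by a line with a large margin.

5.1. **Definition.** *Let $0<\alpha<1$. A continuous curve $y:[0,1]\to R^d$ is $\alpha$-separated if there are affine functions $\ell_s$ on $R^d$, with coefficients continuous in $s\in[0,1]$, such that $\ell_s(y(s))=0$ and*

$$\operatorname{sgn}(t-s)\,\ell_s(y(t))\ge|t-s|^\alpha,\qquad s,t\in[0,1].$$

No such curve exists on the line. It would be monotone and would satisfy $|y(t)-y(s)|\ge c|t-s|^\alpha$ for some $c>0$, which forces infinite length.

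In the plane, these curves are closely related to vertical curves of Hausdorff dimension greater than 2 in the Heisenberg group. Such vertical curves were constructed by Antonelli and Young [1], and we claim no novelty for that phenomenon. We prove the inequality we need directly. In part (ii) below, the distribution of scales among coordinates is Assouad's device [2].

5.2. **Lemma.**

(i) *There is a $0.999$-separated curve in $R^2$.*

(ii) *For every $\alpha\in(0,1)$ there is an $\alpha$-separated curve in some $R^d$.*

Proof. Take a phase $\varphi$ and frequencies $\omega_0,\omega_1,\dots\ge1$ with $\omega_{k+1}\ge2\omega_k$. Put

$$a_k=\omega_k^{-\alpha/2},\quad c_k=\tfrac12\omega_k^{1-\alpha},\quad w_k(t)=a_k\cos(\omega_kt+\varphi),\quad z_k(t)=-a_k\sin(\omega_kt+\varphi).$$

We have

$$w_jz_k'=-\tfrac12a_ja_k\omega_k\big[\cos((\omega_j+\omega_k)t+2\varphi)+\cos((\omega_j-\omega_k)t)\big].$$

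Let $\delta_{jk}$ be Kronecker's symbol. Let $\zeta_{jk}$ be the primitive of $w_jz_k'+\delta_{jk}c_k$ obtained by replacing each nonconstant cosine by the corresponding sine divided by its frequency. Since $\omega_k\le2|\omega_j-\omega_k|$ for $j\ne k$, we have $|\zeta_{jk}|\le\frac32a_ja_k$ for all $j,k$. So the series

$$w=\sum_jw_j,\qquad z=\sum_kz_k,\qquad\zeta=\sum_{j,k}\zeta_{jk}$$

converge absolutely and uniformly. Define

$$\Phi(s,t)=\zeta(t)-\zeta(s)-w(s)(z(t)-z(s)).$$

Then $\Phi=\sum_{j,k}\Phi_{jk}$, where

$$\begin{aligned}\Phi_{jk}(s,t)&=\zeta_{jk}(t)-\zeta_{jk}(s)-w_j(s)(z_k(t)-z_k(s))\\&=\int_s^t(w_j(r)-w_j(s))\,z_k'(r)\,dr+\delta_{jk}c_k(t-s).\end{aligned}\tag{5.1}$$

Fix $\tau=|t-s|\in(0,1]$. Call $k$ *low* if $\omega_k\tau\le1$ and *high* otherwise, and put $b_k=a_k\min\{1,\omega_k\tau\}$. There are four cases.

* If $j$ and $k$ are low, the integral in (5.1) has modulus at most $\frac12b_jb_k$.
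* If $j$ is high and $k$ is low, it has modulus at most $2b_jb_k$.
* If $j$ is low and $k$ is high, it equals $\int_s^t(z_k(t)-z_k(r))w_j'(r)\,dr$, so again its modulus is at most $2b_jb_k$.
* If both are high, the first line of (5.1) gives $|\Phi_{jk}|\le5b_jb_k$.

Consequently,

$$|\Phi_{jk}|\le5b_jb_k\quad(j\ne k),\qquad\Big|\Phi(s,t)-(t-s)\sum_{k\text{ low}}c_k\Big|\le5\Big(\sum_kb_k\Big)^2. \tag{5.2}$$

(i) Take $\alpha=0.999$, $\omega_k=2^k$ and $\varphi=0$. Summing geometric series, we see that the low indices and the high indices each contribute at most $4\tau^{\alpha/2}$ to $\sum b_k$. So the last bound in (5.2) is at most $320\tau^\alpha$.

Put $\kappa=1/(2(2^{1-\alpha}-1))$, so that $\kappa\ge500$. If $k_0$ is the largest low index, then

$$\kappa+\sum_{k\le k_0}c_k=\kappa\,2^{(k_0+1)(1-\alpha)}\ge\kappa\tau^{\alpha-1}.$$

Define

$$y(t)=(z(t),\ \zeta(t)+\kappa t),\qquad\ell_s(y_1,y_2)=y_2-\zeta(s)-\kappa s-w(s)(y_1-z(s)).$$

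Then $\ell_s(y(t))=\Phi(s,t)+\kappa(t-s)$, and hence

$$\operatorname{sgn}(t-s)\,\ell_s(y(t))\ge(500-320)\tau^\alpha\ge\tau^\alpha.$$

(ii) The function $h(\xi)=e^{-\alpha\xi}\sin e^\xi$ is continuous and decays exponentially as $\xi\to\pm\infty$. Its integral is $\int_0^\infty r^{-1-\alpha}\sin r\,dr>0$. Its Riemann sums therefore converge to a positive number, uniformly in the shift of the grid. So we can fix $q>1$, close to 1, such that

$$\sum_{k\in\mathbb Z}q^{-k\alpha}\sin(q^k\tau)=\tau^\alpha\sum_{k\in\mathbb Z}h(k\log q+\log\tau)\ge2\tau^\alpha,\qquad\tau>0. \tag{5.3}$$

Choose an integer $D$ with $q^D\ge2$. Split the frequencies $\omega_k=q^k$, $k\ge0$, into $D$ classes according to $k$ modulo $D$. Carry out the construction above for each class and for both phases $\varphi=0$ and $\varphi=\pi/2$.

Put $\kappa=\sum_{k<0}q^{k(1-\alpha)}$. Let $y(t)\in R^{2D+1}$ consist of the $2D$ functions $z$, together with the sum of $\kappa t$ and all the functions $\zeta$. As in (i), there are affine functions $\ell_s$ for which $\ell_s(y(t))$ is the sum of $\kappa(t-s)$ and the $2D$ kernels $\Phi(s,t)$.

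With $S=\omega_ks+\varphi$ and $T=\omega_kt+\varphi$, the diagonal terms are

$$\Phi_{kk}=a_k^2\big[\cos S\sin T-\tfrac14(\sin2S+\sin2T)\big].$$

The two phases add up to $q^{-k\alpha}\sin(q^k(t-s))$. Moreover, $\kappa\tau$ is at least the sum of the terms with $k<0$ in (5.3). So (5.2) gives

$$\operatorname{sgn}(t-s)\,\ell_s(y(t))\ge2\tau^\alpha-10\sum_{|j-k|\ge D}b_jb_k .$$

With $\xi_k=\log(q^k\tau)$ we have $b_k\le\tau^{\alpha/2}e^{-\alpha|\xi_k|/2}$. If $|j-k|\ge D$, then $|\xi_j|+|\xi_k|\ge D\log q$. The last sum is therefore at most

$$\tau^\alpha q^{-\alpha D/4}\Big(\sum_ke^{-\alpha|\xi_k|/4}\Big)^2\le C(q,\alpha)\,q^{-\alpha D/4}\tau^\alpha .$$

A sufficiently large $D$ completes the proof. ■

## 6. MODELS WITHOUT MARGINAL VALUES

6.1. **Theorem.** *Let $n\ge3$ and $\alpha=0.999$. Alternatively, let $\alpha\in(0,1)$ be arbitrary and let $n$ be sufficiently large, depending on $\alpha$. Suppose that $g:[0,1]\to R$ is Hölder continuous of order $\alpha$. Then there is a $C^\infty$ bi-convex function $f^1$ on $R^n\times R$ such that the model*

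$$\operatorname*{Min}_{(x)}x_n\quad\text{s.t.}\quad f^1(x,\theta)\le0,\qquad\theta\in I=(0,1)$$

*has the following properties.*

(i) *The sets $F(\theta)$, $\theta\in I$, are compact and contain a common ball.*

(ii) *The model is stable at every $\theta\in I$.*

(iii) *$\tilde f(\theta)=g(\theta)$ for every $\theta\in I$.*

Proof. By Lemma 5.2, adding zero coordinates if necessary, there is an $\alpha$-separated curve $y(\cdot)$ in $R^{n-1}$. Let $H$ be a Hölder constant of $g$. Write $x=(y,x_n)$ and define the affine functions

$$h_s^\pm(x)=g(s)\pm(H+1)\ell_s(y)-x_n,\qquad s\in[0,1].$$

Choose $x^0=(0,M)$ with $M$ so large that $h_s^\pm(x^0)\le-1$ for all $s$. Put $x(\theta)=(y(\theta),g(\theta))$, and choose $R$ greater than $\|x^0\|$ and $\max_\theta\|x(\theta)\|$.

Let $\chi$ be a convex, nondecreasing $C^\infty$ function that vanishes exactly on $(-\infty,0]$. Set

$$f^1(x,\theta)=\chi(\|x\|^2-R^2)+\int_0^1\big[\chi(\theta-s)\,\chi(h_s^-(x))+\chi(s-\theta)\,\chi(h_s^+(x))\big]\,ds .$$

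This function is smooth, nonnegative and bi-convex. For $\theta\in I$, continuity in $s$ shows that $F(\theta)=\{x:h(x,\theta)\le0\}$, where

$$h(x,\theta)=\max\Big\{\|x\|-R,\ \max_{0\le s\le\theta}h_s^-(x),\ \max_{\theta\le s\le1}h_s^+(x)\Big\}.$$

The function $h$ is continuous and convex in $x$. It is negative on a ball about $x^0$ that does not depend on $\theta$. This proves (i).

If $x\in F(\theta^*)$ and $0<t\le1$, then $h((1-t)x+tx^0,\theta^*)<0$. So this point is feasible for all inputs near $\theta^*$, which proves (ii).

Every $x\in F(\theta)$ satisfies $h_\theta^-(x)\le0$ and $h_\theta^+(x)\le0$, that is,

$$x_n\ge g(\theta)+(H+1)|\ell_\theta(y)|. \tag{6.1}$$

Hence $\tilde f(\theta)\ge g(\theta)$. On the other hand, for $s\le\theta$,

$$h_s^-(x(\theta))=g(s)-g(\theta)-(H+1)\ell_s(y(\theta))\le-|\theta-s|^\alpha\le0 .$$

For $s\ge\theta$ we have $\ell_s(y(\theta))\le-|\theta-s|^\alpha$, and so $h_s^+(x(\theta))\le0$ in the same way. Thus $x(\theta)$ is feasible, and (iii) follows. ■

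6.2. **Corollary.** *For every $n\ge3$ there is a bi-convex model on $I=(0,1)$, with one $C^\infty$ constraint and a fixed linear objective function, such that every input is solid, the model is stable and the objective realistic at every input, and $\tilde f$ has a finite one-sided derivative at no input.*

Proof. Apply Theorem 6.1 to the Weierstrass function $g(t)=\sum_{k\ge0}\nu^{-k\alpha}\cos(\nu^kt)$, which is Hölder of order $\alpha$ for every $\nu>1$. Given $t$, $k$ and a sign, there is an increment $\eta$ of that sign, with $0<|\eta|\le2\pi\nu^{-k}$, that changes the $k$-th term by at least $\nu^{-k\alpha}$. The other terms change in total by at most

$$\nu^{-k\alpha}\Big(\frac{2\pi}{\nu^{1-\alpha}-1}+\frac2{\nu^\alpha-1}\Big).$$

For large $\nu$ the bracket is below $1/2$. Hence, at every $t$ and from either side,

$$\limsup_{\eta\to0}\frac{|g(t+\eta)-g(t)|}{|\eta|^\alpha}>0. \tag{6.2}$$

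Since $\alpha<1$, the difference quotients are unbounded. ■

In these models $\mathscr P^=(\theta)=\{1\}$ and $F^=(\theta)=F(\theta)$ for all $\theta\in I$. So the hypotheses on the feasible set in [7, Theorems 2.4 and 4.2] and the index condition of [7] hold at every input. The regions $R_1,\dots,R_4$ of that paper all equal $I$. However, (6.1) shows that $x(\theta)\notin F(\theta^*)$ whenever $\theta\ne\theta^*$. Thus the four regions on which [7] states the marginal value formula all reduce to the point $\theta^*$.

## 7. COMPARISON OF THE DIMENSIONS

The table lists what holds at almost every solid input at which the objective function is realistic. Stability holds there in all four cases.

| Model | Guaranteed Hölder rate for $\tilde f$ | Marginal value |
|---|---|---|
| $n=1$ | $1$ | exists |
| $n=2$, $f^0$ independent of $\theta$ | $1$ | exists |
| $n=2$, $f^0$ dependent on $\theta$ | at least $1/2$ | not settled here |
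| $n\ge3$ | at least $1/n$, at most $0.999$ | may exist nowhere |

By Theorem 6.1 and (6.2), the best guaranteed rate tends to zero as $n\to\infty$. We have not determined its exact value for any $n\ge3$.
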